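\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\TV}{\mathrm{TV}}

\title{\bf\large A Critical Effect Size for Bottom-up Testing When an Associated Node\\ Must Have Several Associated Offspring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent Bottom-up testing on a tree has two aims: to let weak signals at the leaves add up to a detection at a higher node, and to avoid detecting a node that has only a few associated offspring. The error guarantees of Li, Hu and Satten permit the first but do not enforce the second. We determine how far the two can be reconciled. On a complete tree with $b$ offspring per inner node, call a node associated when at least $r$ of its offspring are. We require a test of a node to be valid when the leaf $p$-values are independent and the null ones are uniform, with the others unrestricted. We evaluate its power when every leaf below the node has a $N(\mu,1)$ score. For $r=1$, every $\mu>0$ is detectable at sufficient height. For each $2\le r\le b-1$, we prove that there is a critical effect size $\mu_c>0$. Below it, the excess of power over level tends to zero for every test as the height grows. Above it, both error probabilities can be sent to zero. With $k=b-r+1$, we further show that
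\[
\mu_c\sim\sqrt{\frac{k}{k-1}}\left(\sqrt{2\log b}-\sqrt{2\log k}\right)\qquad(b\to\infty),
\]
uniformly in $r$. A bottom-up procedure that passes one integer from each node to its parent controls the family-wise error rate and attains this boundary to first order in $b$. Thus even asking for two associated offspring puts a floor under the detectable effect, and no number of additional levels removes it.

\section{Introduction}

\citet{LHS} proposed testing the nodes of a tree from the leaves upward, using only the leaf $p$-values. In their application the leaves are microbial sequence groups and the inner nodes are species, genera and higher taxa. They want a taxon to be detectable even when none of its members is detectable alone. They also want a taxon to be called associated only if many of its offspring are.

Their theorems control the false assignment rate (FAR), and hence the false discovery rate (FDR) under the global null hypothesis. Neither criterion requires many associated offspring: a single associated leaf that has escaped detection makes the detection of its parent correct. The conjunction null hypothesis requires all offspring to be associated, but its standard test has little power. Li et al.\ observed approximate control under that null in simulations. This suggests seeking a guarantee between the two extremes, in which each associated node must have at least $r$ associated offspring. We ask how much of the ability to accumulate weak signals survives such a guarantee.

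For one level, our null is the partial conjunction hypothesis of \citet{BH08}. Admissible tests of it were studied by \citet{WO}, and recent gains in power are due to \citet{LZJ} and \citet{LL}. \citet{CDRV} found minimax rates for the related problem of estimating a Gaussian location under one-sided contamination. These results do not involve nested families. The tree procedures of \citet{Yek}, \citet{BPBS} and \citet{BKC} treat a parent as the intersection of its offspring, which is the case $r=1$.

In another direction, \citet{ACHZ} and \citet{ABDL} gave bounds for detecting a structured set of shifted Gaussian coordinates. Their coordinates outside the set have a known distribution. Here the structured set consists of null leaves, and the remaining leaves may be chosen to conceal it. Iterated $r$-out-of-$b$ rules are classical in reliability theory \citep{MS} and branching processes \citep{PD}. We are not aware of an earlier detection boundary for the null hypothesis that they define.

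Section 2 defines the hypotheses, establishes the critical effect size and its asymptotic value, and gives a procedure that attains that value. Section 3 evaluates our bounds on one of the trees simulated by Li et al. Section 4 discusses limitations. Proofs of the theorems are in the Appendix.

\section{Methods}

\subsection{Preliminaries}

We consider complete trees in which every inner node has $b$ offspring. Leaves have \textit{height} $0$, so a node of height $h$ has $b^h$ leaves below it. Leaf $i$ has $p$-value $p_i$ and score $Z_i=\Phi^{-1}(1-p_i)$, where $\Phi$ is the standard normal distribution function. We impose on the leaves Conditions (C2) and (C3) of \citet{LHS}: each null $p$-value is uniform and is independent of the other $p$-values. As in their theorems, the distributions at associated leaves are unrestricted.

Fix $r\in\{1,\ldots,b\}$ and put
\[
s=r-1,\qquad k=b-s .
\]
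A leaf is \textit{$r$-associated} if it is associated, and an inner node is $r$-associated if at least $r$ of its offspring are. All other nodes are \textit{$r$-null}. The global null is $r=1$ and the conjunction null is $r=b$. The null hypothesis grows with $r$, so a test valid for one value of $r$ is valid for all smaller values.

An inner node is $r$-null exactly when at least $k$ of its offspring are. Starting from a node $v$ of height $h$, choose $k$ offspring, then $k$ offspring of each chosen node, and continue to the leaves. We call the resulting set of $k^h$ leaves a \textit{witness set}. The node $v$ is $r$-null if and only if some witness set consists of null leaves.

Let $\omega=(I,y)$ consist of a witness set $I$ and fixed scores $y$ for the other leaves below $v$. Let $P_\omega$ be the law under which the scores in $I$ are independent $N(0,1)$ and the others equal $y$. Write $\cM_h$ for the set of mixtures of the $P_\omega$. Each $P_\omega$ satisfies (C2) and (C3) with $v$ being $r$-null, and every law with these properties lies in $\cM_h$. The size of a test $\phi$, a function of the scores with values in $[0,1]$, is therefore $\sup_{M\in\cM_h}\E_M\phi$.

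We evaluate power under the law $Q_\mu$ in which \textit{all} leaves below $v$ have independent $N(\mu,1)$ scores, with $\mu>0$. This is the Gaussian model that Li et al.\ use below a driver node. The largest possible excess of power over size is
\begin{equation}\label{delta}
\Delta_h(\mu)=\sup_\phi\Big\{\E_{Q_\mu}\phi-\sup_{M\in\cM_h}\E_M\phi\Big\}.
\end{equation}
It is at most the total variation distance $\TV(M,Q_\mu)$ for each $M\in\cM_h$.

\subsection{A Critical Effect Size}

The two extreme cases are simple. For $r=1$, Stouffer's statistic has mean $\mu b^{h/2}$, so $\Delta_h(\mu)\to1$ for every $\mu>0$. For $r=b$, make one uniformly chosen leaf null and leave the others $N(\mu,1)$. This mixture has $\chi^2$ divergence $(e^{\mu^2}-1)/b^h$ from $Q_\mu$, so $\Delta_h(\mu)\to0$ for every $\mu$. Every case in between has a sharp transition.

\begin{theorem}\label{t1}
Let $b\ge3$ and $2\le r\le b-1$. There is a number $\mu_c(b,r)\in(0,\infty)$ such that
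\[
\lim_{h\to\infty}\Delta_h(\mu)=
\begin{cases}0,&0<\mu<\mu_c(b,r),\\ 1,&\mu>\mu_c(b,r).\end{cases}
\]
\end{theorem}

Appendix A.1 contains the proof. The result also limits multiple testing procedures. Following Li et al., a \textit{reported driver} is a detected node with no detected ancestor.

\begin{corollary}\label{c1}
Let $v$ have height $h$ in a complete $b$-ary tree of any size, and count the detection of an $r$-null node as false. Suppose that, under all laws satisfying (C2) and (C3), a procedure controls at level $q$ either the FDR among nodes of height $h$ or the FDR among reported drivers. If the scores below $v$ have law $Q_\mu$ and all other leaves are null, it detects $v$ with probability at most $q+\Delta_h(\mu)$.
\end{corollary}

\begin{proof}
Replace $Q_\mu$ by any $P_\omega$. Every node that is not a strict descendant of $v$ is then $r$-null. On the event that $v$ is detected, both false discovery proportions equal one. The probability of this event given the scores below $v$ is thus a test of size at most $q$, and \eqref{delta} applies.
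\end{proof}

FAR control has no such floor. If the procedure of Li et al.\ assigns its whole error budget to the root, it applies Stouffer's test to all leaves, and its power tends to one at every $\mu>0$.

Our null class is large because associated leaves may have any distribution. For a test that is nondecreasing in each score, this makes no difference. Suppose it has level $\alpha$ only over the $r$-null laws whose associated scores are independent $N(\theta,1)$, for all $\theta>0$. Letting $\theta\to\infty$ shows that it has level $\alpha$ under every $P_\omega$. Our lower bounds therefore apply to monotone tests in that smaller model too.

\subsection{The Value of the Critical Effect Size}

Define
\begin{equation}\label{formula}
\mu^*(b,r)=\sqrt{\frac{k}{k-1}}\left(\sqrt{2\log b}-\sqrt{2\log k}\right),\qquad k=b-r+1 .
\end{equation}
This is zero for the global null and infinite for the conjunction null. It also describes the whole range between them.

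\begin{theorem}\label{t2}
As $b\to\infty$,
\[
\max_{2\le r\le b-1}\left|\frac{\mu_c(b,r)}{\mu^*(b,r)}-1\right|\longrightarrow0 .
\]
\end{theorem}

The proof is in Appendix A.2. Together, Theorems \ref{t1} and \ref{t2} show that $\mu_c/\mu^*$ lies between two positive absolute constants for all $b\ge3$ and $2\le r\le b-1$. Three cases of \eqref{formula} are shown below.

\begin{center}
\begin{tabular}{lll}
\toprule
Associated offspring required & $r$ & $\mu_c$ as $b\to\infty$\\
\midrule
at least two & $2$ & $\sim 1/(b\sqrt{2\log b})$\\
a majority & $\lfloor b/2\rfloor+1$ & $\sim(\log2)/\sqrt{2\log b}$\\
all but at most one & $b-1$ & $\sim2\sqrt{\log b}$\\
\bottomrule
\end{tabular}
\end{center}

The formula has an informal reading. The smallest of $k$ null scores is near $-\sqrt{2\log k}$, while the smallest of $b$ shifted scores is near $\mu-\sqrt{2\log b}$. The difference in \eqref{formula} is the shift at which a \textit{single} family of $b$ leaves stops producing scores as low as $k$ null leaves would. Replicating that family any number of times does not lower the boundary to first order. The factor $\sqrt{k/(k-1)}$ pays for the choice of a witness set at the higher levels.

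\subsection{A Bottom-up Procedure That Attains the Boundary}

The discussion above suggests looking for a shortage of large $p$-values, as in the estimators of the null proportion of \citet{SS} and \citet{St}. Fix $\pi\in(0,1)$. Give leaf $i$ the count $N_i=1$ if $p_i>1-\pi$, and $N_i=0$ otherwise. Moving upward, give each inner node $v$ the \textit{sum of the $k$ largest counts among its offspring}. For $v$ of height $h\ge1$, induction gives the first formula below, and we use the second to define its $p$-value:
\begin{equation}\label{count}
N_v=\max_{I}\sum_{i\in I}N_i,\qquad p_v=F_h(N_v).
\end{equation}
Here $I$ ranges over the witness sets of $v$, and $F_h$ is the distribution function of $\Bin(k^h,\pi)$. Leaves keep their own $p$-values. In a tree with $n$ nodes, we detect those with $p$-value at most $q/n$.

\begin{theorem}\label{t3}
(a) Suppose the null leaf $p$-values are mutually independent and stochastically no smaller than uniform. Then $\Pr(p_v\le\alpha)\le\alpha$ at every $r$-null node, and the probability of detecting any $r$-null node is at most $q$.

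(b) For each $\eta>0$ there is $b_0$ with the following property. For $b\ge b_0$ and $2\le r\le b-1$, there are $\pi\in(0,1)$ and $\delta>0$, depending only on $(b,r,\eta)$, such that
\[
\Pr\left\{p_v\le\exp(-2\delta^2k^h)\right\}\ge1-\frac1{\delta^2k^h}
\]
whenever $v$ has height $h\ge1$ and the scores below it are independent $N(\mu_i,1)$ with all $\mu_i\ge(1+\eta)\mu^*(b,r)$.
\end{theorem}

The proof is in Appendix A.3. If, in the setting of (a) and (b), the leaves outside $v$ are null, then all ancestors of $v$ are $r$-null. Once $2\delta^2k^h\ge\log(n/q)$, the procedure therefore reports $v$ as its only driver with probability at least $1-q-(\delta^2k^h)^{-1}$.

\section{Examples}

The bushy tree simulated by Li et al.\ has $b=10$ and $h=3$. We test its root under the majority rule, so that $r=6$ and $k=5$. Here and in the Appendix,
\[
B(a)=\Pr\{\Bin(b,a)\ge k\}.
\]

\subsection{Gaussian Scores}

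Take $\mu=1/4$. Stouffer's statistic for the 1000 leaves has mean $7.9$, so the evidence against the global null is overwhelming. Apply Lemma \ref{l3} with $a=0.55$, for which $B(a)\approx0.738$. Its two conditions hold, since $u\approx2.27>\sqrt{2\log5}$ and $\theta\log\{B(a)/a\}\approx2.67>\log10$, where $\theta\approx9.07$. Hence $\Delta_h(1/4)<0.48$ at every height. No test of the majority null at level $10\%$ has power above $58\%$, on this tree or any taller one. In particular, $\mu_c(10,6)\ge1/4$.

\subsection{Beta $p$-values}

The other model simulated by Li et al.\ draws associated $p$-values from $\mathrm{Beta}(1/\beta,1)$. This law contains a uniform component of weight $1/\beta$, a familiar source of non-identifiability \citep{GW}. The same data therefore arise if each leaf is independently null with probability $1/\beta$ and otherwise has a suitable decreasing density. The root is then $r$-null with probability $B^{\circ h}(1/\beta)$, where $B^{\circ h}$ is the $h$th iterate of $B$. Power can exceed size by at most $1-B^{\circ h}(1/\beta)$. For $\beta=2$ the first three iterates are approximately $0.623$, $0.870$ and $0.9994$, so the excess is below $0.001$.

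This short argument is unavailable for Gaussian scores, whose $p$-values have no uniform component. Indeed, $\Pr(p_i>1-\pi)/\pi\to0$ as $\pi\to0$. By the law of large numbers, the hypothesis that a fixed positive fraction of the leaves is null can then be rejected consistently at every $\mu>0$. The floor in Theorem \ref{t1} arises because the $r$-out-of-$b$ rule is applied at every level.

\section{Discussion}

We have located the effect size below which bottom-up testing cannot be strengthened to guarantee $r$ associated offspring at every level. The limit applies to all tests, whatever their thresholds, error budget or rule for combining $p$-values. Below it, a method that retains power at tall nodes must make a weaker claim. Li et al.\ do so through their modified null. Another option is a claim about the fraction of associated leaves. That claim differs substantially from ours, since an $r$-null node may have as few as a fraction $(k/b)^h$ of null leaves.

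Our results concern regular trees with $b\ge3$; a binary tree has no rule between the global and conjunction nulls. Corollary \ref{c1} covers the FDR on one level and among drivers. It does not cover the FDR pooled over all levels, where correct detections at low nodes can pay for an incorrect one above them. The procedure in Section 2.4 shows that the boundary is attainable, but its constant $\delta$ can be very small, and we make no claim about its power on shallow trees. We have not determined the exact value of $\mu_c$ at fixed $b$, or the behavior at $\mu=\mu_c$.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\subsection*{A.1 Proof of Theorem 1}

Throughout the Appendix, $2\le k\le b-1$, except in Theorem \ref{t3}(a), which needs no restriction. The first two lemmas show that a sufficiently good test at one height yields consistent tests at large heights.

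\begin{lemma}\label{l1}
Suppose the leaf counts are independent Bernoulli variables with success probability at most $\pi'$. For $v$ of height $h$ and $w\in(0,1)$,
\[
\Pr(N_v\ge wk^h)\le\left\{2\,b^{k/(k-1)}(\pi')^{w}\right\}^{k^h}.
\]
\end{lemma}

\begin{proof}
There are $\binom bk^{1+k+\cdots+k^{h-1}}\le b^{k^{h+1}/(k-1)}$ witness sets. Each has $2^{k^h}$ subsets. A given subset with at least $wk^h$ elements has all its counts equal to one with probability at most $(\pi')^{wk^h}$. Apply the union bound.
\end{proof}

\begin{lemma}\label{l2}
Let $\delta_0=(4b^2)^{-2}$. If $\Delta_j(\mu)>1-\delta_0$ for some $j\ge0$, then $\Delta_h(\mu)\to1$.
\end{lemma}

\begin{proof}
Some test at height $j$ has both error probabilities below $\delta_0$. Apply it at every node of height $j$, with independent randomization, and assign count one when it accepts. Propagate the counts as in Section 2.4, and reject at height $h$ if $N_v<k^{h-j}/2$. Under $Q_\mu$, Lemma \ref{l1} bounds the acceptance probability by $2^{-k^{h-j}}$. Under $P_\omega$, the witness set passes through $k^{h-j}$ nodes of height $j$. Their counts are independent with means at least $3/4$, so the size is at most $\exp(-k^{h-j}/8)$ by Hoeffding's inequality.
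\end{proof}

We construct null mixtures one level at a time. The scores below a node of height $h+1$ form $b$ \textit{blocks}, one for each offspring. The definition of a witness set gives the following closure property.

\begin{quote}
(P) Let $M\in\cM_h$. Take the product of $k$ copies of $M$, on any $k$ blocks, with any finite measure on the other $s$ blocks. A nonzero finite sum of such measures, after normalization, belongs to $\cM_{h+1}$.
\end{quote}

\begin{lemma}\label{l3}
Let $a\in(0,1)$ and $\mu>0$. Put $u=\mu^{-1}\log(1/a)-\mu/2$ and $\theta=u/\mu$. If
\begin{equation}\label{crit}
u\ge\sqrt{2\log k}\qquad\text{and}\qquad\theta\log\{B(a)/a\}\ge\log(2k),
\end{equation}
then $\Delta_h(\mu)\le1-a+(0.86)^h/(k\theta)$ for every $h\ge0$.
\end{lemma}

\begin{proof}
Write $Q$ for $Q_\mu$ at the relevant height. For $M\in\cM_h$ with density $L=dM/dQ$, put
\[
Y=\max(aL,1),\qquad\varepsilon(M)=\E_M(Y^\theta-1)=\E_Q\Psi(L),\qquad\Psi(x)=x\{(ax)^\theta-1\}_+ .
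\]
The function $\Psi$ is convex and $\Psi(0)=0$. Since $(1-1/L)_+\le1-a+(1-1/Y)$ and $1-1/Y\le\log Y\le(Y^\theta-1)/\theta$,
\[
\TV(M,Q)=\E_M(1-1/L)_+\le1-a+\varepsilon(M)/\theta .
\]
It suffices to find $M_h\in\cM_h$ with $\varepsilon(M_h)\le(0.86)^h/k$.

For $M_0=N(0,1)$ we have $aL=e^{\mu(-Z-u)}$, so $\varepsilon(M_0)\le\E_{M_0}e^{u(-Z-u)}=e^{-u^2/2}\le1/k$.

Now let $M\in\cM_h$ have $\varepsilon=\varepsilon(M)\le1/k$. Let $L_i$ and $Y_i$ be the values of $L$ and $Y$ on block $i$, and put $A_i=\min(aL_i,1)$. Then $A_iY_i=aL_i$. For each $k$-subset $S$ of $\{1,\ldots,b\}$ define
\[
w_S=\prod_{i\in S}A_i\prod_{i\notin S,\ i<\max S}(1-A_i),\qquad Y_S=\prod_{i\in S}Y_i .
\]
In independent trials with success probabilities $A_i$, the weight $w_S$ is the probability that the first $k$ successes occur at $S$. Hence $\sum_Sw_S\le1$.

The measure with $Q$-density $w_SY_S$ is the product of copies of $M$ on the blocks in $S$ with a finite measure on the other blocks. Let $T_S$ be its mass. As $\E_QA_i\le a$,
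\[
T:=\sum_ST_S\ge\sum_Sa^k(1-a)^{\max S-k}=B(a).
\]
By (P), $L'=T^{-1}\sum_Sw_SY_S$ is the density of some $M'\in\cM_{h+1}$. Convexity gives $\Psi(L')\le\sum_Sw_S\Psi(Y_S/T)$, and therefore
\[
\varepsilon(M')\le\sum_S\frac{T_S}{T}\,\E_{M^{\otimes k}}\left\{(a/T)^\theta(Y_1\cdots Y_k)^\theta-1\right\}_+ .
\]
By \eqref{crit}, $(a/T)^\theta\le1/(2k)$. For $c\in[0,1]$ and $x\ge1$ we have $(cx-1)_+\le c(x-1)$. Using $k\varepsilon\le1$, we obtain
\[
\varepsilon(M')\le\frac{(1+\varepsilon)^k-1}{2k}\le\frac{e-1}{2}\,\varepsilon\le0.86\,\varepsilon .\qedhere
\]
\end{proof}

To show that there is only one transition, we add noise. For $\rho\in(0,1)$, let $K_\rho$ be the kernel that maps $x$ to $\rho x+\sqrt{1-\rho^2}\,G$, where $G$ is a standard Gaussian vector. We write $K_\rho f$ for its action on functions and $MK_\rho$ for its action on measures. It maps $Q_\mu$ to $Q_{\rho\mu}$ and maps $\cM_h$ into itself. We use four published facts, each valid in every dimension.

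\begin{itemize}
\item[(F1)] \citep{Ne} With $d=1+\rho^{-2}$, we have $\|K_\rho f\|_{L^d(Q_\mu)}\le\|f\|_{L^2(Q_{\rho\mu})}$.
\item[(F2)] \citep{Bo,MORSS} Let $X$ be Gaussian with identity covariance, and let $X'$ be its image under $K_\rho$. For $f,g\ge0$, we have $\E f(X)g(X')\ge\|f(X)\|_{1-\rho}\|g(X')\|_{1-\rho}$. For $[0,1]$-valued $f$ and $g$, the right side is at least $\{\E f(X)\,\E g(X')\}^{1/(1-\rho)}$.
\item[(F3)] \citep[Gaussian Poincar\'e inequality;][Theorem 3.20]{BLM} For continuously differentiable $f$, we have $\mathrm{Var}f(G)\le\E\|\nabla f(G)\|^2$.
\item[(F4)] \citep[Le Cam's theorem;][]{Kr} For a law $Q$ and a convex dominated family $\mathcal F$, we have $\sup_\phi\{\E_Q\phi-\sup_{M\in\mathcal F}\E_M\phi\}=\inf_{M\in\mathcal F}\TV(M,Q)$.
\end{itemize}

The idea of obtaining a sharp threshold from transitive symmetry and hypercontractivity comes from the theory of Boolean functions \citep{FK}.

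\begin{proof}[Proof of Theorem \ref{t1}]
Replacing $\phi$ by $K_\rho\phi$ shows that $\Delta_h(\rho\mu)\le\Delta_h(\mu)$. Define
\[
\mu_c=\inf\{\mu>0:\Delta_h(\mu)\to1\}.
\]
Then $\Delta_h(\mu)\to1$ for all $\mu>\mu_c$. Lemma \ref{l2} with $j=0$ gives $\mu_c<\infty$. Since $k\le b-1$, we have $1-B(a)=O\{(1-a)^2\}$ as $a\to1$, so $B(a)>a$ for some $a<1$. For this $a$, condition \eqref{crit} holds at all small $\mu$. Hence $\mu_c>0$.

Fix $\mu<\mu_c$. Choose $\rho<1$ so that, with $\mu_j=\mu/\rho^j$, we have $\mu_4<\mu_c$. We must prove that $\Delta_h(\mu)\to0$.

\medskip\noindent\textit{Step 1: null mixtures that are mutually contiguous with $Q_{\mu_2}$.}
Lemma \ref{l2} implies $\Delta_h(\mu_4)\le1-\delta_0$ for every $h$. Put $\delta=\delta_0/4$. The family $\{MK_\rho:M\in\cM_h\}$ is convex and dominated. No test of it against $Q_{\mu_3}$ has power exceeding size by more than $\Delta_h(\mu_4)$. By (F4), some $M=\int P_\omega\,d\Pi(\omega)$ in $\cM_h$ satisfies $\TV(M,Q_{\mu_3})\le1-2\delta$.

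Write $M\wedge Q_{\mu_3}=gM$ with $0\le g\le1$. This measure has mass at least $2\delta$. Let
\[
\Omega=\{\omega:\E_{P_\omega}g\ge\delta\},\qquad\nu=\int_\Omega gP_\omega\,d\Pi(\omega).
\]
Then $\nu$ has mass at least $\delta$, and $\Pi(\Omega)\ge\delta$. Let $M^\circ$ be the mixture obtained by conditioning $\Pi$ on $\Omega$, and put $M_h^*=M^\circ K_\rho\in\cM_h$. We have $\nu\le M^\circ$ and $\nu\le Q_{\mu_3}$. For any event $F$, applying (F2) under $Q_{\mu_3}$ gives
\begin{equation}\label{cont1}
M_h^*(F)\ge\nu K_\rho(F)\ge\{\delta\,Q_{\mu_2}(F)\}^{1/(1-\rho)} .
\end{equation}
We can also apply (F2) under each $P_\omega$ to the coordinates in its witness set, after integrating out the noise added to the other coordinates. With Jensen's inequality, this gives
\begin{equation}\label{cont2}
Q_{\mu_2}(F)\ge\nu K_\rho(F)\ge\int_\Omega\{\delta\,P_\omega K_\rho(F)\}^{1/(1-\rho)}\,d\Pi
\ge\delta\{\delta M_h^*(F)\}^{1/(1-\rho)} .
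\end{equation}

\medskip\noindent\textit{Step 2: a smoothed test depends little on any witness set.}
Suppose that, for some $\gamma>0$ and infinitely many $h$, a test $\phi$ has size $\alpha_h$ and power at least $\alpha_h+\gamma$ at $Q_\mu$. Limits below are along these $h$. Averaging over the automorphisms of the tree preserves power and does not increase size, so we may take $\phi$ invariant. Put $f_1=K_\rho\phi$ and $f=K_\rho f_1$. Then
\begin{equation}\label{gap}
\E_{Q_{\mu_2}}f\ge\alpha_h+\gamma,\qquad\E_{P_\omega}f\le\alpha_h\quad\text{for all }\omega .
\end{equation}

Let $C=\rho^2/(1-\rho^2)$. Differentiating the Gaussian kernel gives
\[
\partial_if_1(x)=\sqrt C\;\E\left\{G_i\,\phi\big(\rho x+\sqrt{1-\rho^2}\,G\big)\right\}.
\]
By Bessel's inequality, $\|\nabla f_1\|^2\le C$ everywhere, and likewise $\|\nabla f\|^2\le C$. The automorphisms act transitively on the leaves, so $\E_{Q_{\mu_1}}(\partial_if_1)^2\le C/b^h$ for every $i$. Since $\partial_if=\rho K_\rho\partial_if_1$, (F1) yields $\E_{Q_{\mu_2}}|\partial_if|^d\le(C/b^h)^{d/2}$, where $d>2$.

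Let $\Gamma=\max_I\sum_{i\in I}(\partial_if)^2$, with the maximum over witness sets. By the inequalities of H\"older and Jensen,
\[
\E_{Q_{\mu_2}}\Gamma\le k^{h(1-2/d)}\Big(\sum_i\E_{Q_{\mu_2}}|\partial_if|^d\Big)^{2/d}\le C\,(k/b)^{h(1-2/d)}\to0 .
\]
As $\Gamma\le C$, inequality \eqref{cont2} implies $\E_{M_h^*}\Gamma\to0$. By (F3), the variance of $f$ under $P_\omega$ is at most $\E_{P_\omega}\Gamma$. Apply Chebyshev's inequality under each $P_\omega$, using \eqref{gap}, and average over the mixture $M_h^*$. We obtain
\[
M_h^*(f\ge\alpha_h+\gamma/2)\le4\gamma^{-2}\,\E_{M_h^*}\Gamma\to0 .
\]
By \eqref{cont1}, the same event has vanishing probability under $Q_{\mu_2}$. Thus $\E_{Q_{\mu_2}}f\le\alpha_h+\gamma/2+o(1)$, which contradicts \eqref{gap}.
\end{proof}

\subsection*{A.2 Proof of Theorem 2}

Lemma \ref{l3} is not sharp for small $s$, in particular for $r=2$. For that range we use a second construction. It replaces the exponential in a product likelihood ratio by a nonnegative polynomial of degree $s$, each term of which involves at most $s$ blocks.

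\begin{lemma}\label{l4}
Fix $\kappa\in(0,1)$ and $K_0\ge1$. For all sufficiently large $b$, all $1\le s\le K_0\sqrt b$ and all $h\ge0$,
\[
\Delta_h\left(\frac{\kappa s}{b\sqrt{2\log b}}\right)\le\frac1{\sqrt{2b}} .
\]
\end{lemma}

\begin{proof}
Below, $C$ denotes constants that depend only on $\kappa$. We choose $K\ge K_0$ large in terms of $\kappa$, and then take $b$ large in terms of $\kappa$ and $K$. Set
\[
\tau=\frac{\kappa s}b,\quad\mu=\frac{\tau}{\sqrt{2\log b}},\quad\theta=\frac{2\log b}\tau,\quad z=K\sqrt b,\quad\lambda=\frac zs,\quad A=\frac1{1-\kappa}.
\]
For large $b$ we have $1\le\lambda\le\theta$, $\theta\ge2$ and $A\lambda\tau\le1$. All expectations in this proof are under $Q=Q_\mu$. The function
\[
\psi(x)=e^{-\lambda x}-1+\lambda(e^x-1)
\]
is convex, with $\psi(0)=\psi'(0)=0$. For each $h$ we construct $M\in\cM_h$ with a positive $Q$-density $e^\ell$ such that
\begin{equation}\label{inv}
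\E e^{\theta(\ell-\tau)_+}-1\le1/b,\qquad\E e^{-\lambda\ell}-1=\E\psi(\ell)\le1/b .
\end{equation}
The second bound implies that the Kullback--Leibler divergence $\E(-\ell)$ is at most $1/b$. Pinsker's inequality then proves the lemma.

At height zero, $\ell=\mu X-\mu^2/2$ with $X$ standard normal. The first quantity in \eqref{inv} is at most $\E e^{\theta(\mu X-\tau)}=1/b$. The second is $\exp\{\lambda(\lambda+1)\mu^2/2\}-1$, which is at most $1/b$ for large $b$ because $\lambda^2\mu^2\le K^2/(2b\log b)$.

\medskip\noindent\textit{Step 1: the construction.}
Suppose $M$ satisfies \eqref{inv}, and let $\ell_i$ be the value of $\ell$ on block $i$. Define
\[
\bar\ell_i=\min(\ell_i,\tau),\quad W=-\sum_{i=1}^b\bar\ell_i,\quad R=\sum_{i=1}^b(\ell_i-\tau)_+,\quad D=W-s\log(1+W/s).
\]
Here $W\ge-\kappa s$, so $D$ is well defined and nonnegative. Let $M'$ be proportional to
\[
(1+W/s)^s\,M^{\otimes b}=\Big\{\sum_{i=1}^b\big(1/b-\bar\ell_i/s\big)\Big\}^sM^{\otimes b}.
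\]
This measure has $Q$-density $e^{R-D}$. By \eqref{inv},
\begin{equation}\label{R}
\E e^{\theta R}\le(1+1/b)^b\le e,
\end{equation}
so its mass $T=\E e^{R-D}$ is finite. Each summand $1/b-\bar\ell_i/s$ is positive. Expanding the power gives positive terms that each depend on at most $s$ blocks. By (P), $M'\in\cM_{h+1}$. Its log-density is $\ell'=R-D-\log T$.

\medskip\noindent\textit{Step 2: exponential moments of $W$.}
Put $U=\lambda W$ and $H=e^U+e^{-AU}$. We claim that $\E H\le C$. First,
\[
e^{-\lambda\bar\ell_i}\le e^{-\lambda\ell_i}+\lambda(\ell_i-\tau)_+\le e^{-\lambda\ell_i}+e^{\theta(\ell_i-\tau)_+}-1,
\]
so $\E e^U\le(1+2/b)^b\le e^2$.

Next, let $g(x)=e^{A\lambda x}-1-A\lambda(e^x-1)$, so that $g(0)=g'(0)=0$. On $(-\infty,\tau]$ we have $g''\le eA^2\lambda^2$ and $\psi''\ge\lambda^2/e$. Hence $g\le e^2A^2\psi$ there. Since $\E e^{\bar\ell_i}\le1$ and $\psi(\bar\ell_i)\le\psi(\ell_i)$,
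\[
\E e^{A\lambda\bar\ell_i}\le1+\E g(\bar\ell_i)\le1+e^2A^2/b .
\]
Thus $\E e^{-AU}\le\exp(e^2A^2)$, and the claim follows.

\medskip\noindent\textit{Step 3: the error $D$ is small.}
Put $y=W/s=U/z\ge-\kappa$, so that $\lambda D=z\{y-\log(1+y)\}$. The expression in braces is at most $Ay^2/2$ for $y\ge-\kappa$, and at most $y^2/2$ for $y\ge0$. Consequently
\begin{equation}\label{D1}
\lambda D\le\frac{AU^2}{2z},\qquad\E D\le\frac C{z\lambda}=\frac{Cs}{K^2b}.
\end{equation}
The same bounds give $\lambda D\le A|U|/2$ for $y\le0$ and $\lambda D\le U/2$ for $0\le y\le1$. So $e^{\lambda D}\le H^{1/2}$ when $y\le1$. In that case, Taylor's theorem and $U^4\le CH^{1/2}$ give
\[
\psi(-D)\le(\lambda D)^2e^{\lambda D}\le CH/z^2 .
\]
When $y>1$, we have $\psi(-D)\le e^{\lambda D}\le2^{-z}e^U\le CH/z^2$. Therefore
\begin{equation}\label{D2}
\E\psi(-D)\le\frac C{K^2b}.
\end{equation}

\medskip\noindent\textit{Step 4: $M'$ satisfies \eqref{inv}.}
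Jensen's inequality gives $T\ge e^{-\E D}$. By \eqref{D1}, $\theta\,\E D\le CK^{-2}\log b$, which is at most $\frac12\log b$ for large $K$. With \eqref{R},
\[
\E e^{\theta(\ell'-\tau)_+}-1\le\E e^{\theta(\ell'-\tau)}\le e^{-\theta\tau}\,T^{-\theta}\,\E e^{\theta R}\le e\,b^{-3/2}\le1/b .
\]

For the second condition, Taylor's theorem and $\theta\ge2$ give $\psi(R)\le\lambda^2R^2e^R\le8(\lambda/\theta)^2e^{\theta R}$. Since $\lambda/\theta\le K/(2\sqrt b\log b)$, it follows that $\E\psi(R)\le CK^2/(b\log^2b)$. The point $R-D$ lies between $-D$ and $R$, so $\psi(R-D)\le\psi(-D)+\psi(R)$. Using $\log x\le x-1$ twice, and then \eqref{D2},
\[
\log\E e^{-\lambda\ell'}=\log\E e^{-\lambda(R-D)}+\lambda\log T\le\E\psi(R-D)\le\frac C{K^2b}+\frac{CK^2}{b\log^2b}.
\]
For large $K$ and then large $b$, this is at most $1/(2b)$. Hence $\E e^{-\lambda\ell'}-1\le1/b$. No choice made above depends on $h$ or $s$, so the induction is complete.
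\end{proof}

For the remaining proofs put
\[
\tilde\mu=\sqrt{2\log b}-\sqrt{2\log k},\qquad\Lambda=\log(b/k),
\]
and note the identity
\begin{equation}\label{id}
\Lambda=\tilde\mu\sqrt{2\log k}+\tilde\mu^2/2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{t2}]
By Theorem \ref{t3}, proved independently below, the test that rejects when $p_v\le\exp(-2\delta^2k^h)$ has size tending to zero and power tending to one at $(1+\eta)\mu^*$. Thus $\mu_c\le(1+\eta)\mu^*$ for all $b\ge b_0(\eta)$ and all $2\le r\le b-1$.

It remains to show that $\liminf\mu_c/\mu^*\ge1$ along any sequence $(b,r)$ with $b\to\infty$. By passing to subsequences, we need only treat three cases. Fix $\eta\in(0,1)$, and recall that \eqref{crit} implies $\mu\le\mu_c$.

\medskip\noindent\textit{Case 1: $s/\sqrt b$ is bounded.} Here $\mu^*\sim s/(b\sqrt{2\log b})$. Apply Lemma \ref{l4} and let $\kappa\uparrow1$.

\medskip\noindent\textit{Case 2: $s/\sqrt b\to\infty$ and $k\to\infty$.} Here $\mu^*\sim\tilde\mu$. Take $\mu=(1-\eta)\tilde\mu$ and $a=e^{-(1-\eta)\Lambda}$ in Lemma \ref{l3}. By \eqref{id},
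\[
u=\Lambda/\tilde\mu-(1-\eta)\tilde\mu/2\ge\sqrt{2\log k}.
\]
Let $\bar\Lambda=\min(\Lambda,1)$. Then $k\bar\Lambda^2\to\infty$, since it is at least $s^2/(2b)$ when $k\ge b/2$ and at least $k\log^22$ otherwise. As $ba=ke^{\eta\Lambda}$, Chebyshev's inequality gives
\[
1-B(a)\le\frac{1-a}{ba\,(1-e^{-\eta\Lambda})^2}\le\frac4{\eta^2k\bar\Lambda}=o(\bar\Lambda).
\]
Therefore $\log\{B(a)/a\}\sim\log(1/a)$. Also $\theta\log(1/a)=u(u+\mu/2)\ge2\log k$. Both parts of \eqref{crit} thus hold eventually. Let $\eta\downarrow0$.

\medskip\noindent\textit{Case 3: $k$ is constant.} Here $\mu^*\sim\sqrt{2k\log b/(k-1)}$. Fix $1<\gamma<k/(k-1)$, and take $a=b^{-\gamma}$ and $\mu=(1-\eta)\sqrt{2\gamma\log b}$. Then $\theta=\{(1-\eta)^{-2}-1\}/2$ is a positive constant and $u=\theta\mu\to\infty$. Moreover,
\[
\frac{B(a)}a\ge\binom bka^{k-1}(1-a)^{b-k}\sim\frac{b^{k-\gamma(k-1)}}{k!}\to\infty .
\]
So \eqref{crit} holds eventually. Let $\eta\downarrow0$ and $\gamma\uparrow k/(k-1)$.
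\end{proof}

\subsection*{A.3 Proof of Theorem 3}

The next lemma bounds how much the mean count can gain from selecting the $k$ largest counts.

\begin{lemma}\label{l5}
Suppose the leaf counts are independent and identically distributed, and let $m_h$ be the mean count at height $h$. The count at height $h$ has variance at most $m_h$, and
\[
m_{h+1}\le km_h+\min(s,k)\left(\sqrt{2m_h\log b}+\log b\right).
\]
\end{lemma}

\begin{proof}
Setting one leaf count to zero lowers $N_v$ by zero or one. It can lower $N_v$ only if that leaf has count one and belongs to a fixed maximizing set in \eqref{count}. The decreases therefore sum to at most $N_v$, so $N_v$ is a self-bounding function. For such functions, \citet[Corollary 3.7 and Theorem 6.12]{BLM} give $\mathrm{Var}(N_v)\le m_h$ and
\[
\log\E e^{t(N_v-m_h)}\le m_h(e^t-1-t)\qquad(t\in\mathbb R).
\]
The right side is at most $m_ht^2/2$ for $t\le0$, and at most $m_ht^2/\{2(1-t/3)\}$ for $0\le t<3$. For $b$ copies $N^{(1)},\ldots,N^{(b)}$ of $N_v$, the maximal inequalities in Section 2.5 of the same book now give
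\[
\E\min_iN^{(i)}\ge m_h-\sqrt{2m_h\log b},\qquad\E\max_iN^{(i)}\le m_h+\sqrt{2m_h\log b}+\tfrac13\log b .
\]
The sum of the $k$ largest copies is at most $k\max_iN^{(i)}$, and also at most $\sum_iN^{(i)}-s\min_iN^{(i)}$. Take expectations and use the better bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
(a) An $r$-null inner node has a witness set of null leaves. By \eqref{count}, $N_v$ is stochastically no smaller than $\Bin(k^h,\pi)$. Hence $F_h(N_v)$ is a valid $p$-value, and the union bound gives the second assertion.

(b) By Hoeffding's inequality, $N_v\le(\pi-\delta)k^h$ implies $p_v\le\exp(-2\delta^2k^h)$. The count is nonincreasing in each score. It therefore suffices to prove
\begin{equation}\label{goal}
Q_\mu\{N_v>(\pi-\delta)k^h\}\le(\delta^2k^h)^{-1}\qquad(h\ge1)
\end{equation}
for some $\mu\le(1+\eta)\mu^*$. Choose $\epsilon\in(0,1)$ with $(1+\epsilon)^2\le1+\eta$. If the assertion failed for arbitrarily large $b$, it would fail along a sequence belonging to one of the following two cases. We prove \eqref{goal} for all large $b$ in each.

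\medskip\noindent\textit{Case 1: $\log k/\log b\to0$.} Take $\mu=(1+\epsilon)\sqrt{2k\log b/(k-1)}$, which is eventually at most $(1+\epsilon)^2\mu^*$. Fix constants $w$ and $\pi$ with $(1+\epsilon)^{-2}<w<\pi<1$, and put $\delta=\pi-w$. Under $Q_\mu$, a leaf count has mean $\pi'=\Phi\{\Phi^{-1}(\pi)-\mu\}$, and $\log\pi'\sim-\mu^2/2$. Hence $2b^{k/(k-1)}(\pi')^w\to0$. By Lemma \ref{l1}, the left side of \eqref{goal} is eventually at most $2^{-k^h}$ for all $h$.

\medskip\noindent\textit{Case 2: $\log k/\log b$ is bounded away from zero.} Take
\[
\mu=(1+\epsilon)^2\tilde\mu,\qquad u=\frac{\sqrt{2\log k}}{1+\epsilon},\qquad\pi=\Phi(-u).
\]
Then $k\pi$ grows at least as a positive power of $b$. Under $Q_\mu$, a leaf count has mean
\[
\pi'=\Phi(-u-\mu)\le\pi e^{-\mu u-\mu^2/2}\le\pi e^{-(1+\epsilon)\Lambda},
\]
where the last step uses \eqref{id}. Put $g=\min(1,s/k)$, so that $\Lambda=\log(1+s/k)\ge g/2$. Let $w_h=m_h/(\pi k^h)$. Since $m_1\le b\pi'$,
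\[
w_1\le e^{-\epsilon\Lambda}\le1-\epsilon g/4 .
\]
As long as $w_h\le1$, Lemma \ref{l5} gives
\[
w_{h+1}\le w_h+g\left(\sqrt{2e_h}+e_h\right),\qquad e_h=\frac{\log b}{\pi k^h}.
\]
The sum $\sum_{h\ge1}(\sqrt{2e_h}+e_h)$ tends to zero as $b\to\infty$. Once it is below $\epsilon/8$, induction yields $w_h\le1-\epsilon g/8$ for all $h\ge1$. With $\delta=\pi\epsilon g/16$, this says that $m_h\le(\pi-2\delta)k^h$. Since $\mathrm{Var}(N_v)\le m_h\le k^h$, Chebyshev's inequality gives \eqref{goal}.
\end{proof}

\end{document}
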